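# Characterizing efficiency and the domination property: exact complexity and independence

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how simple a necessary and sufficient condition for the existence of efficient points, or for the domination property, can be for closed convex subsets of a separable Banach lattice. Complexity is measured in the projective hierarchy over the Effros Borel structure. In finite dimension the two properties coincide and are Borel. In an infinite-dimensional reflexive lattice they are $\boldsymbol\Sigma^1_1$-complete and $\boldsymbol\Pi^1_2$-complete, respectively. In a nonreflexive lattice they are $\boldsymbol\Sigma^1_2$-complete and $\boldsymbol\Pi^1_3$-complete, so no characterization has a simpler quantifier form than the definition. As an application, we define a closed bounded convex subset of $c_0$ whose domination property is independent of ZFC, if ZFC is consistent. We also consider the principle that the domination property passes from a closed convex set to its random elements on $[0,1]$. It holds in separable reflexive spaces, whereas in each separable nonreflexive Banach lattice it is equivalent to the Lebesgue measurability of all $\boldsymbol\Delta^1_2$ sets.

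**Keywords** Efficiency · Vector optimization · Domination property · Banach lattice · Projective set · Independence

**Mathematics Subject Classification** 90C29 · 90C48 · 46B42 · 03E15 · 03E35

## 1 Introduction

Deciding whether a set has an efficient point is a basic problem of vector optimization. A second one is to decide whether the set has the domination property, that is, whether each of its points is dominated by an efficient one. Sufficient conditions of compactness or completeness type were found by Hartley [9], Corley [7], Borwein [6], Luc [17] and Ng and Zheng [21]; many such conditions are compared in [24].

Conditions that are also necessary are of two kinds. In finite dimension there are geometric ones. For a closed convex set and a closed convex pointed cone, both properties amount to a condition on recession directions (see [5], [10], [17]), and criteria for a class of semialgebraic problems appear in [13]. In general spaces, Luc [17] characterized existence by means of complete sections. Flores-Bazán, Hernández and Novo [8] removed the linear structure from his theorem. They proved that a set has an efficient point exactly when some nonempty section is order-complete, and that it has the domination property exactly when such a section lies below each of its points [8, Theorems 3.4 and 4.2]. In the necessity parts of these theorems, however, the section is taken at an efficient point, so finding it may be as hard as the original problem.

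This raises the question whether the general characterizations can be replaced by essentially simpler ones, at least for closed convex sets in the classical ordered spaces.

The purpose of this paper is to answer that question for all separable Banach lattices. We measure a condition by its alternations of quantifiers over points, sequences or functionals, and we do not count quantifiers over integers. This is the scale of the projective hierarchy. For closed convex sets the answer is as follows.

| Separable Banach lattice | Existence of efficient points | Domination property |
|---|---|---|
| finite-dimensional | Borel | Borel |
| infinite-dimensional, reflexive | $\boldsymbol\Sigma^1_1$-complete | $\boldsymbol\Pi^1_2$-complete |
| nonreflexive | $\boldsymbol\Sigma^1_2$-complete | $\boldsymbol\Pi^1_3$-complete |

The first row is essentially classical. The classes in the last row are those of the definitions themselves. Thus convexity saves exactly one quantifier in $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, and none in $c_0$, $\ell^1$, $L^1[0,1]$ or $C[0,1]$.

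At the third level of the hierarchy, truth can be changed by forcing, and this affects the domination property. We define a closed bounded convex subset of $c_0$ which has the property exactly when every real is constructible. Independence also reaches a natural general statement: if every point of a closed convex set is dominated by an efficient point, then every random element of the set is dominated by an efficient random element. For random elements on $[0,1]$, this is a theorem in separable reflexive spaces, and it is independent of ZFC in every separable nonreflexive lattice. Consistency of ZFC is assumed in all independence statements.

The closest earlier work known to us is that of Kaufman [14], whose study of extreme points produced a $\boldsymbol\Sigma^1_2$-complete class of closed bounded convex subsets of $c_0$; see also [15]. Coding projective sets into convex sets is an idea we take from that line of research, which includes [11]. Other complete projective sets in analysis are found in [4] and [16, Sect. 37], and the complexity of order convergence in Banach lattices is studied in [1], [2]. The additional difficulty with the domination property is that it concerns every point of the set, including all infinite mixtures of the points used for coding. Our construction handles these by dominating each point through a modification of only finitely many of its components.

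Section 2 collects the notions and known facts that we need. In Sect. 3 we construct a family of ordered convex sets and study their maximal elements. Section 4 places these sets in ordered Banach spaces. The classification is proved in Sect. 5, together with consequences for bounded sets, general cones, nonconvex sets and scalarization. The two independence results occupy Sects. 6 and 7.

## 2 Preliminaries and basic definitions

Throughout, $E$ is a separable real Banach space and $K\subseteq E$ is a closed convex pointed cone. We write $a\preccurlyeq b$ if $b-a\in K$. A Banach lattice is always ordered by its positive cone.

The section of $A\subseteq E$ at $a$ is $A_a\doteq A\cap(a-K)$. A point $a\in A$ is *efficient*, written $a\in\operatorname{Min}A$, if $A_a=\{a\}$. The set $A$ has the *domination property* if $A\subseteq\operatorname{Min}A+K$. It is *order-complete* if every decreasing net in $A$ has a lower bound in $A$. Order-complete sets, and in particular compact sets, have the domination property [8, Sect. 4].

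We follow [16] for descriptive set theory. In standard Borel spaces, the $\boldsymbol\Sigma^1_1$ sets are the projections of Borel sets, the $\boldsymbol\Pi^1_n$ sets are the complements of $\boldsymbol\Sigma^1_n$ sets, and the $\boldsymbol\Sigma^1_{n+1}$ sets are the projections of $\boldsymbol\Pi^1_n$ sets. Moreover, $\boldsymbol\Delta^1_n=\boldsymbol\Sigma^1_n\cap\boldsymbol\Pi^1_n$. Put
$$\mathbb N\doteq\{0,1,\dots\},\qquad C\doteq\{0,1\}^{\mathbb N},\qquad I\doteq[0,1]^{\mathbb N}.$$
A set is *$\Gamma$-complete* if it belongs to the class $\Gamma$ and every $\Gamma$ subset of $C$ is its preimage under a Borel map. A $\boldsymbol\Sigma^1_n$-complete set is not $\boldsymbol\Pi^1_n$, and a $\boldsymbol\Pi^1_n$-complete set is not $\boldsymbol\Sigma^1_n$ [16, Sect. 37].

Let $\mathcal F(E)$ be the family of nonempty closed subsets of $E$. It carries the Effros $\sigma$-algebra, generated by the sets $\{A:A\cap U\ne\emptyset\}$ with $U$ open. This is a standard Borel space, and there are Borel maps $d_n:\mathcal F(E)\to E$ such that $\{d_n(A):n\in\mathbb N\}$ is a dense subset of $A$ [16, Sect. 12]. It follows that the relation $a\in A$ is Borel. So are the families $\mathcal C(E)$ of convex members and $\mathcal C_b(E)$ of bounded convex members of $\mathcal F(E)$.

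**Definition 2.1** *We set*
$$\operatorname{Eff}(E,K)\doteq\{A\in\mathcal C(E):\operatorname{Min}A\ne\emptyset\},$$
$$\operatorname{Dom}(E,K)\doteq\{A\in\mathcal C(E):A\subseteq\operatorname{Min}A+K\}.$$

**Definition 2.2** *A normalized basic sequence $(e_n)$ in $E$ is $K$-basic if the sum of a convergent series $\sum c_ne_n$ belongs to $K$ exactly when all $c_n\ge0$.*

We shall use the following known facts.

**(F1)** Every infinite-dimensional Banach lattice contains a normalized disjoint positive sequence, and every such sequence is $K$-basic. In a nonreflexive lattice it can be chosen equivalent to the unit vector basis of $c_0$ or of $\ell^1$. If a Banach lattice has no closed sublattice that is lattice isomorphic to $c_0$, then all its norm bounded monotone sequences converge. See [20], in particular Sect. 2.4.

**(F2)** Every infinite-dimensional Banach space contains a normalized basic sequence. Every nonreflexive one contains a bounded basic sequence $(b_n)$ such that $f(b_n)=1$ for all $n$ and some $f\in E^*$ [22], [23].

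**(F3)** A Borel relation between standard Borel spaces has a selection on its domain which is measurable for the $\sigma$-algebra generated by the $\boldsymbol\Sigma^1_1$ sets (Jankov–von Neumann). In $[0,1]$, the sets of this $\sigma$-algebra are Lebesgue measurable. A $\boldsymbol\Pi^1_1$ relation has a selection on its domain with $\boldsymbol\Pi^1_1$ graph (Kondô). See [16, Sects. 18, 21, 36].

We work with two trees. The tree $W_2$ consists of all finite sequences in $\mathbb N$, and $W_1$ consists of the constant ones. Both contain the empty sequence. The letter $W$ stands for either tree, $|s|$ is the length of $s$, and $sj$ is $s$ followed by $j$. A *branch* is a sequence $w\in\mathbb N^{\mathbb N}$ whose initial segments $w|n$ all lie in $W$. The space $[W]$ of branches is countably infinite and discrete for $W_1$, and is the Baire space for $W_2$.

**Definition 2.3** *A code for $W$ is a set $T$ of triples $(\alpha,\beta,s)$ with $\emptyset\ne s\in W$ and $\alpha,\beta\in\{0,1\}^{|s|}$. It defines the relation*
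$$R_T\doteq\{(x,y)\in C^2:\ \forall w\in[W]\ \exists n\ge1\ \ (x|n,y|n,w|n)\in T\}.$$

**Proposition 2.4** *Let $R\subseteq C^3$ be $G_\delta$ if $W=W_1$, and $\boldsymbol\Pi^1_1$ if $W=W_2$. There are codes $T(p)$, $p\in C$, such that*
$$R_{T(p)}=\{(x,y):(p,x,y)\in R\}$$
*and the triples of length $n$ in $T(p)$ depend only on $p|n$.*

*Proof* In both cases the complement of $R$ is the projection of a closed set $H\subseteq C^3\times[W]$. Put a triple $(\alpha,\beta,s)$ of length $n$ in $T(p)$ when no element of $H$ extends $(p|n,\alpha,\beta,s)$. Since $H$ is closed, $(p,x,y,w)\notin H$ if and only if $(x|n,y|n,w|n)\in T(p)$ for some $n\ge1$. □

In particular, every $\boldsymbol\Pi^1_1$ subset of $C^2$ equals $R_T$ for some code $T$ for $W_2$.

A *subflow* is a function $t:W\to[0,1]$ such that
$$t(s)\ge\sum_{j:\,sj\in W}t(sj)\qquad\text{for all }s\in W.$$
It is a *flow* if equality holds for all $s$. Its *value* is $t(\emptyset)$. An *antichain* is a set of nonempty elements of $W$, none of which properly extends another. A *bar* is an antichain containing an initial segment of every branch.

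**Proposition 2.5** *If $t$ is a subflow and $S$ is an antichain, then $\sum_{s\in S}t(s)\le t(\emptyset)$. Equality holds if $t$ is a flow and $S$ is a bar. Consequently, two flows $t\le t'$ with the same value coincide.*

*Proof* For finite $S$ the inequality follows by induction on the maximal length of its elements, and this gives the general case.

Let $t$ be a flow and $S$ a bar. For $s$ with no proper initial segment in $S$, put
$$\delta(s)\doteq t(s)-\sum\{t(s'):s'\in S,\ s'\supseteq s\}.$$
Then $\delta=0$ on $S$, and $\delta(s)=\sum_j\delta(sj)$ if $s\notin S$. If $\delta(\emptyset)>0$, we can therefore follow a branch along which $\delta>0$. That branch misses $S$, a contradiction.

For the last assertion, use the bars $\{s\in W:|s|=n\}$. □

Let $\chi_w$ be the indicator of the set of initial segments of a branch $w$. If $t$ is a flow and $t(\emptyset)\le\rho\le1$, then $t+(\rho-t(\emptyset))\chi_w$ is a flow of value $\rho$. We say that it is obtained by *raising $t$ to $\rho$ along $w$*.

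## 3 A family of ordered convex sets

In this section it is convenient to maximize. The order will be reversed in Sect. 4.

**Definition 3.1** *A configuration is a tuple*
$$q=\big(x,u,(m_k,y_k,t_k)_{k\ge1}\big),$$
*where $x,u,y_k\in I$, each $t_k$ is a subflow, and*
$$1\ge m_1\ge m_2\ge\dots\ge0,\qquad r_k\doteq t_k(\emptyset)\le m_k.$$
*We call $x$ the parameter of $q$ and $(m_k,y_k,t_k)$ its $k$th stage. The configuration is regular if $m_k\to0$ and every $t_k$ is a flow.*

The set $Q$ of configurations is convex, and it is compact and metrizable in the product topology. We write $q\le q'$ if
$$x=x',\quad u\le u',\quad t_k\le t_k',\quad \|y_k'-y_k\|_\infty\le2(m_k'-m_k)\quad\text{for all }k.$$
Let $(\xi_i)_{i\in\mathbb N}$ enumerate the functions
$$\pm x(j),\qquad u(j),\qquad t_k(s),\qquad 2m_k\pm y_k(j).$$
They are continuous, affine and bounded by $3$ in absolute value, and they separate the points of $Q$. Moreover, $q\le q'$ if and only if $\xi_i(q)\le\xi_i(q')$ for all $i$. Hence $\le$ is a partial order.

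For $k\ge0$ put
$$\sigma_k(q)\doteq\sum_{l>k}2^{k-l}(m_l+r_l)\in[0,2].$$

**Remark 3.2** Let $q\le q'$ be regular. Then $m_l\le m_l'$ and $r_l\le r_l'$. If both are equalities, the $l$th stages coincide, by the definition of the order and Proposition 2.5. Thus $\sigma_k(q)\le\sigma_k(q')$, and equality forces all stages after the $k$th to coincide.

The function
$$\varphi(x)\doteq\sum_{i\ge0}2^{-i}\min\{x(i),1-x(i)\}$$
is continuous and concave on $I$, with values in $[0,1]$. It vanishes exactly on $C$ and equals $1$ at $(\frac12,\frac12,\dots)$. For $\alpha,\beta\in\{0,1\}^n$, the function
$$D_{\alpha,\beta}(x,y)\doteq\sum_{i<n}\big(|x(i)-\alpha(i)|+|y(i)-\beta(i)|\big)$$
is affine on $I^2$. Such functions define the canonical cuts of integer programming [3]. Given a code $T$ and $\emptyset\ne s\in W$, let
$$\psi_s^T(x,y)\doteq\min\Big(\{1\}\cup\{D_{\alpha,\beta}(x,y):(\alpha,\beta,s)\in T\}\Big)+\big(|s|+s(0)\big)\varphi(y).$$
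This function is nonnegative, continuous and concave on $I^2$. We say that a subflow $t$ is *admissible at $(x,y)$* if
$$\sum_{s\in S}t(s)\le\frac14+\sum_{s\in S}\psi^T_s(x,y)\qquad\text{for every finite antichain }S.\tag{1}$$
By Proposition 2.5, a subflow of value at most $1/4$ is always admissible. For the same reason, the inequality in (1) is automatic when $\psi_s^T(x,y)\ge1$ for some $s\in S$.

**Proposition 3.3** *Let $x\in C$ and $y\in I$, and let $t$ be a flow admissible at $(x,y)$.*

(a) *If $(x,y)\in R_T$, then $t(\emptyset)\le1/4$.*

(b) *If $(x,y)\notin R_T$, then $t$ can be raised to $1$ along some branch so as to remain admissible at $(x,y)$.*

*Proof* (a) Here $y\in C$, so $\varphi(y)=0$. Consider the nodes $s$ such that $(x|n,y|n,s)\in T$, where $n=|s|$. Those that are minimal under extension form a bar, on which $\psi_s^T(x,y)=0$. Apply (1) to the finite subsets of this bar and use Proposition 2.5.

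(b) There is a branch $w$ with $\psi^T_{w|n}(x,y)\ge1$ for all $n\ge1$. Indeed, if $y\notin C$, take a constant branch with $w(0)\varphi(y)\ge1$. If $y\in C$, take $w$ such that $(x|n,y|n,w|n)\notin T$ for all $n\ge1$. Then $D_{\alpha,\beta}(x,y)$ is a positive integer whenever $(\alpha,\beta,w|n)\in T$.

Raise $t$ to $1$ along $w$. If $S$ contains an initial segment of $w$, the inequality in (1) is automatic. Otherwise its left side has not changed. □

**Definition 3.4** *The set $Q(T)$ consists of the configurations such that $t_k$ is admissible at $(x,y_k)$ for every $k\ge1$, and*
$$\sigma_k(q)\le2r_k\qquad(k\ge1),\tag{2}$$
$$u(j)\le\varphi(x)\quad(j\in\mathbb N),\qquad\sigma_0(q)+\sum_ju(j)\le2.\tag{3}$$

The set $Q(T)$ is closed and convex. Condition (2) is automatic at any index with $r_k=1$. For $x\in C$, condition (3) says only that $u=0$.

One may think of $y_k$ as a candidate for a solution of $(x,y)\in R_T$, and of $t_k$ as an attempt to refute it. A refutation lets $r_k$ reach $1$, which releases the later stages. A correct candidate keeps $r_k\le1/4$. Then (2) imposes a budget on all later stages at once, and exhausting that budget freezes them.

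Not every regular configuration will fit into a given Banach space, so we allow some to be discarded.

**Definition 3.5** *A convex set $\mathcal D$ of regular configurations is stable if*

(a) *it contains all configurations with $m_1=0$;*

(b) *it contains every configuration obtained from one of its members by changing $u$, changing finitely many $m_k$ and $y_k$, and raising finitely many $t_k$ along branches.*

Fix a stable set $\mathcal D$ and put $M(T)\doteq\mathcal D\cap Q(T)$. For $x\in I$, let $q^x\in M(T)$ be the configuration with parameter $x$ and all other components zero. For regular $q$, let $k(q)$ be the least $k$ with $r_k<1$. It exists because $r_k\le m_k\to0$.

**Theorem 3.6** *Let $q\in M(T)$ have parameter $x$. Maximality refers to $M(T)$.*

(a) *If $x\notin C$, then $q$ lies below a maximal element.*

(b) *If $x\in C$ and $q$ is maximal, then $(x,y_{k(q)})\in R_T$.*

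(c) *Let $x\in C$ and $k=k(q)$. If $(x,y_k)\in R_T$, $m_k=1$, $r_k=1/4$ and $\sigma_k(q)=1/2$, then $q$ is maximal.*

(d) *If $(x,y^*)\in R_T$ for some $y^*$, then $q$ lies below a maximal element.*

*Proof* (a) We have $\varphi(x)>0$ and $\sum_ju(j)<\infty$. So we can increase finitely many $u(j)$ within $[0,\varphi(x)]$ until the last inequality in (3) becomes an equality. This gives $q'\ge q$ in $M(T)$. Any $q''\ge q'$ in $M(T)$ must satisfy $u''=u'$ and $\sigma_0(q'')=\sigma_0(q')$. By Remark 3.2, $q''=q'$.

(b) Let $k=k(q)$, so that $m_l=r_l=1$ for $l<k$. Suppose that $(x,y_k)\notin R_T$. Replace $m_k$ by $1$ and raise $t_k$ to $1$ as in Proposition 3.3(b). The result is a configuration $q'\in\mathcal D$ with admissible flows. Condition (2) is automatic at indices below $k$, is relaxed at $k$, and is unchanged above $k$. Condition (3) holds because $u=0$. Thus $q'\in M(T)$, $q'\ge q$ and $q'\ne q$, a contradiction.

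(c) Let $q'\ge q$ in $M(T)$. For $l<k$ we have $m_l=r_l=1$, so these stages of $q$ and $q'$ coincide. From $m_k=1$ we get $m_k'=1$ and $y_k'=y_k$. Proposition 3.3(a) then gives $r_k'=1/4$, so the $k$th stages coincide. By (2),
$$\sigma_k(q')\le\tfrac12=\sigma_k(q),$$
and Remark 3.2 shows that all later stages coincide. Finally, $u'=u=0$.

(d) Choose $n$ with $m_n\le1/4$. If $(x,y_l)\in R_T$ for some $l<n$, let $k$ be the least such $l$ and put $y_k'\doteq y_k$. Otherwise put $k\doteq n$ and $y_k'\doteq y^*$. In both cases $(x,y_l)\notin R_T$ for $l<k$, and
$$(x,y_k')\in R_T,\qquad r_k\le\tfrac14,\qquad\|y_k'-y_k\|_\infty\le2(1-m_k).$$
Here the bound on $r_k$ comes from Proposition 3.3(a) in the first case, and from $r_n\le m_n$ in the second. We obtain $q'$ from $q$ by three changes.

1. For $l<k$, replace $m_l$ by $1$ and raise $t_l$ to $1$ as in Proposition 3.3(b).
2. Replace $(m_k,y_k)$ by $(1,y_k')$ and raise $t_k$ to $1/4$ along any branch.
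3. Replace $m_{k+1}$ by a number in $[m_{k+1},1]$ for which $\sigma_k(q')=1/2$.

The last step is possible because $\sigma_k(q)\le2r_k\le1/2$, while the choice $m_{k+1}=1$ gives $\sigma_k\ge1/2$.

Then $q'$ is a configuration, $q'\in\mathcal D$ and $q'\ge q$. All its flows are admissible. Condition (2) is automatic below $k$, is an equality at $k$, and is unchanged above $k$. Condition (3) holds because $x\in C$ and $u=0$. So $q'\in M(T)$, and $q'$ is maximal by (c). □

To obtain Borel reductions we need one more property. Let $q^\circ$ be the configuration with $y_k=(\frac12,\frac12,\dots)$ for all $k$ and all other components zero. It belongs to every $M(T)$.

**Proposition 3.7** *Let $q\in M(T)$ and $0<\delta<1$. If the codes $T$ and $T'$ have the same triples of length less than $1/\delta$, then $(1-\delta)q+\delta q^\circ\in M(T')$.*

*Proof* The configuration $q'=(1-\delta)q+\delta q^\circ$ belongs to the convex set $M(T)$. By concavity, $\varphi(y_k')\ge\delta$ for all $k$. Hence $\psi_s^{T'}(x',y_k')\ge1$ whenever $|s|\ge1/\delta$, and the inequality in (1) is automatic for antichains containing such an $s$. For all other antichains it is the same for $T'$ as for $T$. Conditions (2) and (3) do not involve the code. □

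## 4 Representation in ordered Banach spaces

**Definition 4.1** *A representation of $W$ in $(E,K)$ consists of a stable set $\mathcal D$ and an affine map $J:\mathcal D\to E$ such that*

(R1) *$J(q')\preccurlyeq J(q)$ if and only if $q\le q'$;*

(R2) *$J(\mathcal D)$ is closed and $J^{-1}:J(\mathcal D)\to Q$ is continuous;*

(R3) *$J$ is continuous on every subset of $\mathcal D$ on which all $m_k$ and $t_k$ are fixed.*

*The representation is bounded if $J(\mathcal D)$ is bounded.*

By (R1), the map $J$ is injective. Since $Q$ is compact and metrizable, (R2) then follows from the implication
$$q^\nu\in\mathcal D,\quad q^\nu\to q\text{ in }Q,\quad J(q^\nu)\to z\quad\Longrightarrow\quad q\in\mathcal D,\quad z=J(q).\tag{4}$$

For $W=W_2$, regularity is detected by a single sequence of functions. Fix positive numbers $\varepsilon_{k,s}$, for $k\ge1$ and $s\in W_2$, with sum $1$. Put
$$g_n(q)\doteq m_{n+1}+\sum_{k,s}\varepsilon_{k,s}\Big(t_k(s)-\sum_{j<n}t_k(sj)\Big),\qquad n\in\mathbb N.$$
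These functions are continuous and affine on $Q$, and $2\ge g_0\ge g_1\ge\dots\ge0$. By dominated convergence,
$$g_n(q)\to0\iff q\text{ is regular}.\tag{5}$$
For regular $q$, the expression in parentheses equals $\sum_{j\ge n}t_k(sj)$. Hence each $g_n$ is order preserving on the regular configurations.

**Proposition 4.2** *Let $(e_n)$ be a $K$-basic sequence in $E$.*

(a) *$W_1$ has a representation in $(E,K)$.*

(b) *If $(e_n)$ is equivalent to the unit vector basis of $\ell^1$, then $W_2$ has a representation in $(E,K)$.*

(c) *If $(e_n)$ is equivalent to the unit vector basis of $c_0$, then $W_2$ has a bounded representation in $(E,K)$.*

*Proof* In each case we choose continuous affine functions $\eta_n$ on $Q$ which depend only on the $m_k$ and $t_k$, and which are order preserving on the regular configurations. We define
$$J(q)\doteq-\sum_i2^{-i}\xi_i(q)e_{2i}-\sum_n\eta_n(q)e_{2n+1}.\tag{6}$$
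The first series converges absolutely and uniformly on $Q$. We let $\mathcal D$ be the convex set of regular configurations for which the second series converges. Then (R3) is clear, and (R1) holds because $(e_n)$ is $K$-basic.

Assume the hypotheses of (4). The coefficient functionals of $(e_n)$ are continuous on its closed linear span. So $z$ is given by the right side of (6) at $q$, and in particular the second series converges at $q$. It remains to check in each case that $\mathcal D$ is stable and that this $q$ is regular.

(a) Let $(\eta_n)$ enumerate the functions $m_k$ and $2^jt_k((j))$, for $k\ge1$ and $j\in\mathbb N$. They all vanish if $m_1=0$, and a modification as in Definition 3.5(b) changes only finitely many of them. So $\mathcal D$ is stable.

Convergence of the series at $q$ gives $m_k\to0$. The sequence $J(q^\nu)$ is bounded and the coefficient functionals are uniformly bounded, so $t_k^\nu((j))\le c\,2^{-j}$ for a constant $c$. Therefore the equation $t_k^\nu(\emptyset)=\sum_jt_k^\nu((j))$ passes to the limit. The other flow equations also do, since every nonempty node of $W_1$ has just one immediate successor.

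(b) Let $(\eta_n)$ enumerate the functions $m_k$ and $2^{-k-|s|}t_k(s)$. Since $\sum_s2^{-|s|}t_k(s)\le2$, the set $\mathcal D$ consists of the regular configurations with $\sum_km_k<\infty$. It is stable.

Again $m_k\to0$ for the limit $q$. Convergence in the $\ell^1$ norm gives $\sum_j|t_k^\nu(sj)-t_k(sj)|\to0$ for all $k$ and $s$. So the flow equations pass to the limit.

(c) Take $\eta_n=g_n$. By (5), the second series in (6) converges exactly at the regular configurations. Thus $q$ is regular, and $\mathcal D$ is the set of all regular configurations, which is stable. The image is bounded because $0\le g_n\le2$. □

**Proposition 4.3** *If $E$ is not reflexive, then $W_2$ has a bounded representation in $(E,K)$ for some closed convex pointed cone $K$.*

*Proof* Take $(b_n)$ and $f$ as in (F2). Let $Z$ be the closed linear span of $(b_n)$, with coefficient functionals $b_n^*$. The functionals
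$$f_n(z)\doteq f(z)-\sum_{j<n}b_j^*(z)=\sum_{j\ge n}b_j^*(z)$$
are continuous on $Z$. The cone
$$K\doteq\{z\in Z:\ b_{2n}^*(z)\ge0\text{ and }f_n(z)\ge0\text{ for all }n\}$$
is closed and convex. It is pointed because $b_n^*=f_n-f_{n+1}$. Let $\mathcal D$ be the set of all regular configurations, and put
$$J(q)\doteq-\sum_i2^{-i}\xi_i(q)b_{2i}-\sum_n\big(g_n(q)-g_{n+1}(q)\big)b_{2n+1}.\tag{7}$$
Both series converge absolutely, $J(\mathcal D)$ is bounded, and (R3) holds.

Let $q,q'\in\mathcal D$. The even coefficients of $J(q)-J(q')$ are all nonnegative exactly when $q\le q'$. In that case each tail sum of the odd coefficients has the form $g_n(q')-g_n(q)\ge0$, so $J(q)-J(q')\in K$. This proves (R1).

Under the hypotheses of (4), comparison of coefficients shows that $z$ is the right side of (7) at $q$. Hence
$$-f(z)=\sum_i2^{-i}\xi_i(q)+g_0(q)-\lim_ng_n(q).$$
On the other hand, the $q^\nu$ are regular, so
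$$-f(z)=\lim_\nu\Big(\sum_i2^{-i}\xi_i(q^\nu)+g_0(q^\nu)\Big)=\sum_i2^{-i}\xi_i(q)+g_0(q).$$
Thus $g_n(q)\to0$, and $q\in\mathcal D$ by (5). □

Given a representation and a code $T$, we define
$$A(T)\doteq J(M(T)),\qquad B(T)\doteq J(\{q\in M(T):x=0\}).$$

**Theorem 4.4** *For every representation and every code $T$, the sets $A(T)$ and $B(T)$ belong to $\mathcal C(E)$. Moreover:*

(a) *$A(T)$ has the domination property if and only if for every $x\in C$ there is $y$ with $(x,y)\in R_T$.*

(b) *$B(T)$ has an efficient point if and only if $(0,y)\in R_T$ for some $y$. In that case $B(T)$ has the domination property.*

(c) *For codes $T(p)$ as in Proposition 2.4, the maps $p\mapsto A(T(p))$ and $p\mapsto B(T(p))$ are Borel.*

*Proof* Both sets contain $J(q^\circ)$. They are convex because $J$ is affine, and closed by (R2). By (R1), their efficient points correspond to maximal configurations. Comparable configurations have the same parameter, and every $x$ occurs as the parameter of $q^x$. Hence (a) and (b) follow from Theorem 3.6.

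For (c), let $U\subseteq E$ be open, and suppose that $J(q)\in U$ for some $q\in M(T(p))$. For small $\delta>0$, the point
$$J\big((1-\delta)q+\delta q^\circ\big)=(1-\delta)J(q)+\delta J(q^\circ)$$
lies in $U$. By Proposition 3.7, it belongs to $A(T(p'))$ for all $p'$ near $p$. So $\{p:A(T(p))\cap U\ne\emptyset\}$ is open. The same argument applies to $B(T(p))$, since $q^\circ$ has parameter $0$. □

## 5 Characterizing efficiency and the domination property

We begin with the upper bounds, which need no lattice structure.

**Proposition 5.1**

(a) *The relation $a\in\operatorname{Min}A$ is $\boldsymbol\Pi^1_1$ on $\mathcal F(E)\times E$. Hence existence of efficient points is a $\boldsymbol\Sigma^1_2$ property of closed sets, and the domination property is $\boldsymbol\Pi^1_3$.*

(b) *If $E$ is reflexive, this relation is Borel on $\mathcal C(E)\times E$. Hence $\operatorname{Eff}(E,K)$ is $\boldsymbol\Sigma^1_1$ and $\operatorname{Dom}(E,K)$ is $\boldsymbol\Pi^1_2$.*

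(c) *If $E$ is finite-dimensional, then $\operatorname{Eff}(E,K)=\operatorname{Dom}(E,K)$, and this set is Borel.*

*Proof* (a) The relation says that $a\in A$ and that no $b\ne a$ satisfies $b\in A$ and $b\preccurlyeq a$. So it is $\boldsymbol\Pi^1_1$. The two properties read
$$\exists a\ (a\in\operatorname{Min}A),\qquad\forall a\,\exists b\ \big(a\notin A\ \text{ or }\ (b\preccurlyeq a\text{ and }b\in\operatorname{Min}A)\big).\tag{8}$$

(b) Let $(f_i)$ be a dense sequence in $E^*$. We claim that $a\in A$ is efficient if and only if the following Borel condition holds. For every $i$ and every rational $\varepsilon>0$, there is a rational $\delta>0$ such that, for all $n$,
$$\|a-d_n(A)\|<1,\quad\operatorname{dist}(a-d_n(A),K)<\delta\quad\Longrightarrow\quad f_i(a-d_n(A))\le\varepsilon.$$

If the condition fails for $i$ and $\varepsilon$, there is a bounded sequence $(a_\nu)$ in $A$ with $\operatorname{dist}(a-a_\nu,K)\to0$ and $f_i(a-a_\nu)>\varepsilon$. Let $b$ be the weak limit of a subsequence. Since $A$ and $K$ are weakly closed, $b\in A_a$. Also $f_i(a-b)\ge\varepsilon$, so $a$ is not efficient.

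Conversely, let $b\in A_a\setminus\{a\}$. By convexity we may assume that $\|a-b\|<1$. Choose $i$ and $\varepsilon$ with $f_i(a-b)>\varepsilon$. For every $\delta$, the points $d_n(A)$ close enough to $b$ violate the implication. This proves the claim, and the rest follows from (8).

(c) We recall the classical argument. If $A-d\subseteq A$ for some $d\in K\setminus\{0\}$, no point of $A$ is efficient. Otherwise each section $A_a$, $a\in A$, is a closed convex set containing no half-line. It is then compact, so it has an efficient point, which is also efficient in $A$. Thus both properties are equivalent to the absence of such a $d$, which is a $\boldsymbol\Pi^1_1$ condition. By (b) and Suslin's theorem, the set is Borel. □

The next theorem is our main result.

**Theorem 5.2** *Let $E$ be a separable Banach lattice with positive cone $K$.*

(a) *If $E$ is finite-dimensional, then $\operatorname{Eff}(E,K)=\operatorname{Dom}(E,K)$ is Borel.*

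(b) *If $E$ is infinite-dimensional and reflexive, then $\operatorname{Eff}(E,K)$ is $\boldsymbol\Sigma^1_1$-complete and $\operatorname{Dom}(E,K)$ is $\boldsymbol\Pi^1_2$-complete.*

(c) *If $E$ is not reflexive, then $\operatorname{Eff}(E,K)$ is $\boldsymbol\Sigma^1_2$-complete and $\operatorname{Dom}(E,K)$ is $\boldsymbol\Pi^1_3$-complete.*

*Proof* Proposition 5.1 gives (a) and all the upper bounds. Put $n=1$ in case (b) and $n=2$ in case (c). By (F1) and Proposition 4.2, the tree $W_n$ has a representation in $(E,K)$. Below, $R\subseteq C^3$ denotes a set that is $G_\delta$ if $n=1$ and $\boldsymbol\Pi^1_1$ if $n=2$, and $T(p)$ denotes the codes given by Proposition 2.4.

Since the Baire space is homeomorphic to a $G_\delta$ subset of $C$, every $\boldsymbol\Sigma^1_n$ set $P\subseteq C$ can be written as
$$P=\{p:\exists y\in C\ \ (p,0,y)\in R\}$$
for such an $R$. By Theorem 4.4, the map $p\mapsto B(T(p))$ is Borel, and $P$ is the preimage of $\operatorname{Eff}(E,K)$.

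Similarly, every $\boldsymbol\Pi^1_{n+1}$ set $P\subseteq C$ can be written as
$$P=\{p:\forall x\in C\ \exists y\in C\ \ (p,x,y)\in R\}.$$
By Theorem 4.4, it is the preimage of $\operatorname{Dom}(E,K)$ under the Borel map $p\mapsto A(T(p))$. □

Let us compare this with the characterizations in [8]. By the Lindelöf property, a closed subset of $E$ is order-complete exactly when each of its decreasing sequences has a lower bound in it. This is a $\boldsymbol\Pi^1_2$ condition, as is any condition of the form "for every sequence there is a point such that a given Borel relation holds". In a nonreflexive lattice, no such condition on $A$ is equivalent to $\operatorname{Min}A\ne\emptyset$. Hence the existential quantifier over sections in [8, Theorem 3.4] cannot be avoided by finding a better completeness notion of this form. For the domination property, even an existential quantifier followed by a $\boldsymbol\Pi^1_2$ condition is insufficient. In infinite-dimensional reflexive lattices, the theorem excludes every $\boldsymbol\Pi^1_1$ criterion for existence, which is the form of the recession criterion.

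For bounded sets there are only two cases.

**Corollary 5.3** *Let $E$ be a separable Banach lattice. If $E$ has no closed sublattice that is lattice isomorphic to $c_0$, then every member of $\mathcal C_b(E)$ has the domination property. Otherwise, within $\mathcal C_b(E)$, existence of efficient points is $\boldsymbol\Sigma^1_2$-complete and the domination property is $\boldsymbol\Pi^1_3$-complete.*

*Proof* The first case is known; compare [6]. By (F1), bounded decreasing sequences converge, so bounded decreasing nets are Cauchy. Closed bounded sets are therefore order-complete. In the second case, repeat the proof of Theorem 5.2(c) with the bounded representation of Proposition 4.2(c). □

The same three cases describe the worst behaviour over all cones in an arbitrary separable Banach space.

**Corollary 5.4** *Let $E$ be an infinite-dimensional separable Banach space. There is a closed convex pointed cone $K$ for which the conclusion of Theorem 5.2(b) holds if $E$ is reflexive, and that of Theorem 5.2(c) holds, even within $\mathcal C_b(E)$, if it is not. In particular, $E$ is reflexive if and only if $\operatorname{Eff}(E,K)$ is $\boldsymbol\Sigma^1_1$ for every closed convex pointed cone $K$.*

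*Proof* A normalized basic sequence is $K$-basic for the cone of convergent series with nonnegative coefficients. Use this cone and Proposition 4.2(a) in the reflexive case, and Proposition 4.3 in the other. Then argue as in Theorem 5.2. The last assertion follows with Proposition 5.1(b). □

Without convexity, reflexivity need not help, even in Hilbert space.

**Corollary 5.5** *Let $1<p<\infty$, and order $\ell^p$ by its usual cone. Within $\mathcal F(\ell^p)$, existence of efficient points is $\boldsymbol\Sigma^1_2$-complete and the domination property is $\boldsymbol\Pi^1_3$-complete.*

*Proof* The Mazur map $(c_n)\mapsto(\operatorname{sign}(c_n)|c_n|^{1/p})$ is a homeomorphism of $\ell^1$ onto $\ell^p$ [19], and it is an order isomorphism. It induces a Borel map $\mathcal F(\ell^1)\to\mathcal F(\ell^p)$ which preserves both properties and their negations. Apply Theorem 5.2(c) to $\ell^1$, and Proposition 5.1(a) to $\ell^p$. □

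Efficient points are often described as the minimizers over $A$ of a family of scalar functions. The following result limits this method, even when the functions are nonlinear and are chosen with knowledge of $A$.

**Corollary 5.6** *Every separable nonreflexive Banach lattice $E$ contains a closed convex set $A$ with the domination property such that $\operatorname{Min}A$ is not $\boldsymbol\Sigma^1_1$. Consequently,*
$$\operatorname{Min}A\ne\bigcup_{\lambda\in\Lambda}\operatorname*{argmin}_{a\in A}h(\lambda,a)$$
*for every standard Borel space $\Lambda$ and every Borel function $h:\Lambda\times E\to\mathbb R$ that is continuous in its second variable.*

*Proof* Fix a representation of $W_2$. Let $G\subseteq C$ be $\boldsymbol\Pi^1_1$ but not $\boldsymbol\Sigma^1_1$, and choose $T$ with $R_T=\{0\}\times G$. By Theorem 4.4(b), $A\doteq B(T)$ has the domination property.

Fix a branch $w$. For $y\in C$, let $q_y$ have $m_1=m_2=1$, $y_1=y$, $t_1=\frac14\chi_w$, and all other components zero. Then $q_y\in M(T)$, $k(q_y)=1$ and $\sigma_1(q_y)=1/2$. By Theorem 3.6(b) and (c), $J(q_y)\in\operatorname{Min}A$ if and only if $y\in G$. The map $y\mapsto J(q_y)$ is continuous by (R3), so $\operatorname{Min}A$ is not $\boldsymbol\Sigma^1_1$.

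The displayed union, however, is the $\boldsymbol\Sigma^1_1$ set
$$\{a\in A:\exists\lambda\ \forall n\ \ h(\lambda,a)\le h(\lambda,d_n(A))\}.\qquad\square$$

## 6 Application to independence: the deterministic case

Order $c_0$ by its usual cone. In Proposition 4.2(c), use the unit vector basis, a computable enumeration $(\xi_i)$ and computable rational weights $\varepsilon_{k,s}$. Then a recursive code $T$ specifies $A(T)\subseteq c_0$ explicitly, through (1)–(3) and (6). Let $L$ denote Gödel's constructible universe.

**Theorem 6.1** *There is a recursive code $T$ for $W_2$ such that ZFC proves:*

(a) *$A(T)$ is a closed bounded convex subset of $c_0$ which has efficient points;*

(b) *$A(T)$ has the domination property if and only if $C\subseteq L$.*

*If ZFC is consistent, the domination property of $A(T)$ can therefore be neither proved nor refuted in ZFC.*

*Proof* The set $C\cap L$ has a parameter-free $\Sigma^1_2$ definition, provably in ZFC [12, Chap. 25]. Replace its existential quantifier over $\mathbb N^{\mathbb N}$ by one over $C$, coding functions by their graphs. The normal form for $\Pi^1_1$ formulas then gives a recursive code $T$ such that ZFC proves, for all $x\in C$,
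$$x\in L\iff\exists y\in C\ \ \forall w\in\mathbb N^{\mathbb N}\ \ \exists n\ge1\ \ (x|n,y|n,w|n)\in T.$$
Assertions (a) and (b) now follow from Proposition 4.2(c) and Theorems 3.6(a) and 4.4. The statement $C\subseteq L$ holds in $L$ and fails after a Cohen real is added [12, Chaps. 13–15]. □

In particular, the set given by this definition has the domination property in $L$ and lacks it in a forcing extension of $L$, although the two models have the same integers and the same arithmetical truths.

## 7 Application to independence: the stochastic case

For $A\in\mathcal F(E)$, let $L^0(A)$ be the set of Lebesgue measurable maps $\zeta:[0,1]\to A$, identified when equal almost everywhere. We write $\zeta'\preccurlyeq\zeta$ if $\zeta'(\tau)\preccurlyeq\zeta(\tau)$ for almost every $\tau$. As in [8], the efficient elements of this ordered set are its minimal elements, and the domination property means that every element lies above an efficient one. Each element of $L^0(A)$ has a Borel representative.

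**Proposition 7.1** *An element $\zeta\in L^0(A)$ is efficient if and only if $\zeta(\tau)\in\operatorname{Min}A$ almost everywhere.*

*Proof* Sufficiency is clear. For necessity, apply (F3) to the Borel relation
$$\{(a,b)\in A^2:b\preccurlyeq a,\ b\ne a\},$$
whose domain is $A\setminus\operatorname{Min}A$. Extend the resulting selection $h$ by the identity on $\operatorname{Min}A$. If $\zeta$ is Borel, then $h\circ\zeta\in L^0(A)$ and $h\circ\zeta\preccurlyeq\zeta$. The two maps differ wherever $\zeta(\tau)\notin\operatorname{Min}A$. If $\zeta$ is efficient, this happens only on a null set. □

Thus efficiency can be tested pointwise. We ask whether the domination property passes to random elements in the same way:

**(RD)** *If $A\in\mathcal C(E)$ has the domination property, then so does $L^0(A)$.*

**Theorem 7.2**

(a) *If $E$ is a separable reflexive Banach space, then* (RD) *holds for every closed convex pointed cone.*

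(b) *If $E$ is a separable nonreflexive Banach lattice, then* (RD) *holds if and only if every $\boldsymbol\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable. If $E$ has a closed sublattice that is lattice isomorphic to $c_0$, the same is true with* (RD) *restricted to bounded sets.*

*Proof* Let $A\in\mathcal C(E)$ have the domination property, and let $\zeta:[0,1]\to A$ be Borel. The relation
$$H\doteq\{(\tau,b):b\in\operatorname{Min}A,\ b\preccurlyeq\zeta(\tau)\}$$
has domain $[0,1]$. By Proposition 7.1, a Lebesgue measurable selection of $H$ is an efficient element of $L^0(A)$ below $\zeta$.

If $E$ is reflexive, $H$ is Borel by Proposition 5.1(b), and (F3) gives such a selection. This proves (a).

In general $H$ is $\boldsymbol\Pi^1_1$, so by (F3) it has a selection $\zeta'$ with $\boldsymbol\Pi^1_1$ graph. For every Borel set $U\subseteq E$, the preimages of $U$ and of $E\setminus U$ under $\zeta'$ are complementary $\boldsymbol\Sigma^1_2$ sets. Hence they are $\boldsymbol\Delta^1_2$. If all $\boldsymbol\Delta^1_2$ sets are measurable, then $\zeta'$ is measurable and (RD) holds.

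Conversely, assume (RD) in a nonreflexive lattice $E$. Fix a representation of $W_2$, bounded if $E$ contains $c_0$ as a sublattice. Let $S\subseteq[0,1]$ be $\boldsymbol\Delta^1_2$, and let $\beta:[0,1]\to C$ be a Borel isomorphism. Choose $\boldsymbol\Pi^1_1$ sets $R^0,R^1\subseteq C^2$ whose first projections are $C\setminus\beta(S)$ and $\beta(S)$, respectively. Writing $iy$ for the sequence $y$ preceded by the digit $i$, put
$$R\doteq\{(x,iy):i\in\{0,1\},\ (x,y)\in R^i\}.$$
This is a $\boldsymbol\Pi^1_1$ relation with domain $C$, and
$$(\beta(\tau),y)\in R\quad\Longrightarrow\quad y(0)=\mathbf 1_S(\tau).\tag{9}$$
Choose a code $T$ with $R_T=R$. By Theorem 4.4(a), $A(T)$ has the domination property.

By (R3), the map $\zeta(\tau)\doteq J(q^{\beta(\tau)})$ is Borel. By (RD) and Proposition 7.1, there is a Borel map $\zeta':[0,1]\to A(T)$ with $\zeta'\preccurlyeq\zeta$ whose values are almost everywhere efficient. For almost every $\tau$, the configuration $J^{-1}(\zeta'(\tau))$ is then maximal and has parameter $\beta(\tau)$.

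The function $\theta(q)\doteq y_{k(q)}(0)$ is Borel on the regular configurations. By Theorem 3.6(b) and (9),
$$\theta\big(J^{-1}(\zeta'(\tau))\big)=\mathbf 1_S(\tau)\qquad\text{for almost every }\tau.$$
The left side is a Borel function of $\tau$, by (R2). Therefore $S$ is Lebesgue measurable. When the representation is bounded, (RD) has been applied only to a bounded set, which gives the last assertion. □

**Corollary 7.3** *If $V=L$, then* (RD) *fails in every separable nonreflexive Banach lattice. If Martin's axiom holds and the continuum hypothesis fails, then* (RD) *holds in every separable Banach lattice. Hence, if ZFC is consistent,* (RD) *is independent of ZFC for each of $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$.*

*Proof* Under $V=L$ there is a nonmeasurable $\boldsymbol\Delta^1_2$ set [12, Chap. 25]. Under Martin's axiom and the negation of the continuum hypothesis, every $\boldsymbol\Sigma^1_2$ set is measurable [18]. Each of the two hypotheses is consistent relative to ZFC [12]. Apply Theorem 7.2. □
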